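# Sparse Contrastive Divergence: Graph Recovery and Asymptotic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence fits an Ising model by running a few Gibbs sweeps from each observation. Existing guarantees for this procedure need chains long enough to nearly mix, and they treat the dimension as fixed. We analyze its penalized version for an unknown sparse graph on $p\gg n$ vertices, with any fixed number of sweeps and at any fixed temperature. For every graph with $s$ edges, all fixed points attain the minimax squared error $s\log p/n$. For graphs of subexponential growth, which include lattices of any fixed dimension, all fixed points under a folded concave penalty recover the graph exactly from the optimal $O(\log p/\theta_{\min}^2)$ samples, where $\theta_{\min}$ is the weakest coupling. No incoherence condition is needed. The stochastic algorithm attains the same error rates in polynomial time. On graphs of subexponential growth, each estimated coupling is also asymptotically normal once $n\gg\log^2p$.

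## 1 Introduction

Consider the Ising model, or fully visible Boltzmann machine,

$$P_\theta(x)\propto\exp\langle\theta,\phi(x)\rangle,\qquad x\in\{-1,1\}^p. \tag{1.1}$$

The $d=p(p-1)/2$ coordinates are indexed by pairs $e=\{i,j\}$, and $\phi_e(x)=x_ix_j$. We observe independent samples $X^{(1)},\dots,X^{(n)}$ from $P_{\theta^*}$. The goal is to estimate $\theta^*$ and its graph $S=\{e:\theta^*_e\ne0\}$ when $n\ll p$.

The likelihood gradient involves the intractable mean $\mathbb E_\theta\phi$. Contrastive divergence (CD; Hinton, 2002) replaces it by an average of $\phi$ after $k$ Gibbs sweeps started at the data, often with $k=1$. At low temperature such a chain is far from equilibrium, so the update need not approximate the likelihood gradient. To our knowledge, it has remained open whether this algorithm can learn an unknown graph in high dimensions.

### 1.1 Main Results

We add a sparsity penalty to the CD update. Let $s=|S|$ and $\theta_{\min}=\min_{e\in S}|\theta_e^*|$, and suppose that the total coupling strength at each vertex is bounded. With high probability, every fixed point $\widehat\theta$ then satisfies

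$$\|\widehat\theta-\theta^*\|_2^2\le C\,k\,s\log p/n .$$

This holds for every graph, and the rate is minimax for fixed $k$.

A bound of this form certifies the whole graph only when $n\gtrsim s\log p$, and $s$ is usually of order $p$. Our main theorem removes this obstacle. For graphs of bounded degree and a folded concave penalty, every fixed point satisfies

$$\operatorname{supp}(\widehat\theta)=S\quad\text{and}\quad\|\widehat\theta-\theta^*\|_\infty\le C\sqrt{V\log p/n}\qquad\text{when } n\ge C\,V\log p/\theta_{\min}^2 .$$

Here $V$ counts the edges around a given edge, with weights that decay exponentially in the distance. It is bounded independently of $p$ for graphs of subexponential growth, and the sample size is then optimal up to a constant. For these graphs we also construct confidence intervals for single couplings.

For arbitrary graphs of bounded degree, including expanders, we obtain exact recovery only from $O(p^{1-c}\log p/\theta_{\min}^2)$ samples, for some $c>0$. We do not know whether logarithmically many samples suffice for CD on those graphs.

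### 1.2 Related Work

MacKay (2001) gave examples in which CD does not reach the maximum likelihood estimate, and Yuille (2004) gave sufficient conditions for convergence. For restricted Boltzmann machines, Sutskever and Tieleman (2010) showed that the update is not a gradient and can cycle under regularization. Hyvärinen (2006) showed that CD with one single-site update is stochastic pseudolikelihood. That equivalence is lost for a sweep, because later updates see spins that have already been resampled.

The strongest statistical results for CD are those of Jiang et al. (2018) and Glaser et al. (2024). In exponential families of fixed dimension they obtain rates close to $n^{-1/3}$ and $n^{-1/2}$, respectively, when $k$ exceeds a threshold set by the mixing rate. For sparse Ising models, Honorio (2012) analyzes the optimization of the penalized likelihood with approximate gradients whose error tends to zero.

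Other algorithms learn Ising graphs from $O(\log p)$ samples by treating each vertex separately (Ravikumar et al., 2010; Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Santhanam and Wainwright (2012) give lower bounds.

Guarantees for all stationary points of penalized nonconvex losses appear in Loh and Wainwright (2015) and Yang et al. (2015). We use their device of testing the stationarity condition against the estimation error. Loh and Wainwright (2017) use concave penalties to recover supports without incoherence.

### 1.3 Main Contribution

First, we prove that the empirical CD update is strongly monotone relative to $\theta^*$, up to an $\ell_1$ error term. The inequality is uniform over the parameter set and involves no mixing time. Second, we localize this inequality. The update attracts the iterates to a convex set whose points all lie close to $\theta^*$ in every coordinate. This step reduces the sample size for graph recovery from order $s\log p$ to order $V\log p$.

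**Organization.** Section 2 describes the procedures and Section 3 states the theorems. Section 4 compares them with earlier results. Section 5 contains the main proofs, Section 6 concludes, and Appendix A proves the lemmas.

## 2 Penalized Contrastive Divergence and Statistical Inference

We identify $\theta\in\mathbb R^d$ with a symmetric $p\times p$ matrix with zero diagonal. The norms $\|\theta\|_q$ are those of $\mathbb R^d$. Let $w(\theta)\in\mathbb R^p$ have entries $w_i(\theta)=\sum_j|\theta_{ij}|$, and call $W(\theta)=\max_iw_i(\theta)$ the width of $\theta$. Euclidean projection onto a closed convex set $\mathcal C$ is written $\Pi_{\mathcal C}$, and Euclidean distance to it is written $\operatorname{dist}(\cdot,\mathcal C)$.

### 2.1 Parameter Estimation

A Gibbs update at site $i$ sets $x_i=\sigma\in\{-1,1\}$ with probability $e^{\sigma a}/(2\cosh a)$, where $a=\sum_j\theta_{ij}x_j$. A sweep updates every site once. Let $K_\theta$ be the Markov kernel of $k\ge1$ sweeps in independent, uniformly random orders. It leaves $P_\theta$ invariant. The mean CD direction is

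$$G(\theta)=\frac1n\sum_{m=1}^n g(\theta,X^{(m)}),\qquad g(\theta,x)=K_\theta\phi(x)-\phi(x). \tag{2.1}$$

We use the minimax concave penalty of Zhang (2010), with level $\lambda>0$ and concavity $\omega\ge0$. Its subdifferential $\partial(\theta)$ consists of the vectors $\xi$ with

$$\xi_e=\operatorname{sign}(\theta_e)(\lambda-\omega|\theta_e|)_+\ \text{ if }\theta_e\ne0,\qquad|\xi_e|\le\lambda\ \text{ if }\theta_e=0. \tag{2.2}$$

The choice $\omega=0$ gives the $\ell_1$ penalty. For a width bound $B\ge1$, set

$$\Theta=\{\theta:W(\theta)\le B\},\qquad\mu=e^{-210B},\qquad\lambda_0=12\sqrt{k\log p/n}.$$

We have not tried to optimize numerical constants.

**Algorithm 1** (penalized CD-$k$).

1. Choose any $\theta^{(1)}\in\Theta$ and an integer $T\ge dn$.
2. For $t=1,\dots,T$, draw $X$ uniformly from the sample, draw $Y\sim K_{\theta^{(t)}}(X,\cdot)$, pick $\xi\in\partial(\theta^{(t)})$, and set
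$$\theta^{(t+1)}=\Pi_\Theta\big[\theta^{(t)}-\eta_t\{\phi(Y)-\phi(X)+\xi\}\big],\qquad\eta_t=\frac4{\mu(t+1)}.$$
3. Output $\widetilde\theta=\theta^{(T+1)}$.

Each projection is a convex quadratic program, so the running time is polynomial for $T=dn$.

We call $\widehat\theta\in\Theta$ a *fixed point* if, for some $\xi\in\partial(\widehat\theta)$,

$$\langle G(\widehat\theta)+\xi,\ \theta-\widehat\theta\rangle\ge0\quad\text{for all }\theta\in\Theta. \tag{2.3}$$

Fixed points exist. The set $\partial(\theta)$ is a translate of $\lambda\,\partial\|\theta\|_1$ by a continuous function of $\theta$, so Brouwer's theorem applies to the corresponding proximal map on $\Theta$.

### 2.2 Asymptotic Inference

Given a fixed point $\widehat\theta$, restrict all vectors to its support and define

$$\widehat J=\nabla G(\widehat\theta),\qquad\widehat\sigma_e^2=\frac1n\sum_{m=1}^n\big[\widehat J^{-1}g(\widehat\theta,X^{(m)})\big]_e^2 .$$

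These quantities involve only chains of $k$ sweeps started at the data. With $\Phi$ the standard normal distribution function, the proposed interval of level $1-\gamma$ is

$$\widehat\theta_e\pm\Phi^{-1}(1-\gamma/2)\,\widehat\sigma_e/\sqrt n. \tag{2.4}$$

## 3 Theoretical Results

We write $\mathbb E_{\rm alg}$ and $\mathbb P_{\rm alg}$ for expectation and probability over Algorithm 1, given the sample.

### 3.1 Theory of Parameter Estimation and Graph Recovery

**Assumption 1.** `Bounded-Width`$(B)$. We have $p\ge3$, $s\ge1$ and $W(\theta^*)\le B/2$.

Since $B$ is arbitrary, the assumption allows every fixed temperature and couplings of either sign.

**Theorem 1.** Let Assumption 1 hold, with $\lambda_0\le\lambda\le1$ and $0\le\omega\le\mu/4$. With probability at least $1-p^{-2}$, every fixed point $\widehat\theta$ and the output $\widetilde\theta$ satisfy

$$\|\widehat\theta-\theta^*\|_2^2\le12s\lambda^2/\mu^2,\qquad\mathbb E_{\rm alg}\|\widetilde\theta-\theta^*\|_2^2\le13s\lambda^2/\mu^2 .$$

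The same holds if the sweeps use fixed orders.

For graph recovery, suppose that $S$ has maximum degree at most $r$. Call two edges of $S$ adjacent if they share a vertex, and let $D(e,f)\in\{0,1,\dots,\infty\}$ be the resulting distance. Define

$$L=6kr\,e^{6Bk},\qquad\alpha=\frac\mu{4L},\qquad V=\max_{f\in S}\sum_{e\in S}\exp\{-\alpha D(e,f)\},\qquad\varepsilon=\frac{4\lambda_0\sqrt V}\mu. \tag{3.1}$$

If balls of radius $m$ contain at most $v_m$ edges, where $v_m$ does not depend on $p$ and $\log v_m=o(m)$, then $V\le\sum_mv_me^{-\alpha m}$ is a constant. This covers all subgraphs of lattices of fixed dimension, with unknown labeling of the vertices.

In general, a ball of radius $m$ has at most $(2r)^m$ edges. Ordering the edges by distance gives $V\le\sum_{j\le s}j^{-c}\le2s^{1-c}$, where $c=\alpha/\log(2r)$.

**Assumption 2.** `Signal-Strength`$(r,\lambda)$. The maximum degree is at most $r$, $\omega=\mu/4$, and $4L\varepsilon\le\lambda\le\mu\theta_{\min}/8$.

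Such a $\lambda$ exists as soon as $n\ge C(B,k,r)\,V\log p/\theta_{\min}^2$.

**Theorem 2.** Under Assumptions 1 and 2, the following hold with probability at least $1-2p^{-2}$.

(i) Every fixed point satisfies $\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta^*)$, $G(\widehat\theta)_S=0$, and
$$\|\widehat\theta-\theta^*\|_\infty\le2\varepsilon=\frac{96}\mu\sqrt{\frac{kV\log p}n}.$$

(ii) The output satisfies $\mathbb E_{\rm alg}\|\widetilde\theta-\theta^*\|_\infty\le2\varepsilon$ and $\mathbb P_{\rm alg}\big(\{e:|\widetilde\theta_e|>\lambda/\omega\}=S\big)\ge0.99$.

The next result is a standard application of Fano's inequality; compare Santhanam and Wainwright (2012). It shows that both rates are optimal already on matchings, for which $r=V=1$.

**Theorem 3.** Let $p\ge256$.

(i) If $s\le p/4$ and $n\ge\log p$, then every estimator has mean squared error at least $s\log p/(128n)$ on some matching with $s$ edges and width at most $1/2$.

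(ii) If $n\le\log p/(2\theta_{\min}^2)$, then every estimator of $S$ errs with probability at least $1/2$ on some graph with one edge of weight $\theta_{\min}$.

### 3.2 Theory of Asymptotic Inference

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\widehat\theta$ be any fixed point. There is a constant $C=C(B,k,r,V)$ such that, for every $e\in S$,

$$\sup_{t\in\mathbb R}\Big|\mathbb P\big\{\sqrt n(\widehat\theta_e-\theta^*_e)/\widehat\sigma_e\le t\big\}-\Phi(t)\Big|\le\frac{C\log p}{\sqrt n}+\frac4{p^2}.$$

The statistic is set to zero when it is undefined.

For bounded $B,k,r,V$, the interval (2.4) therefore has asymptotically exact coverage when $p\to\infty$ and $\log^2p=o(n)$. The number of fitted couplings may far exceed $n$.

## 4 Connection to Prior Work

Jiang et al. (2018) and Glaser et al. (2024) treat CD as a perturbed likelihood gradient. They require a condition of the form

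$$\varrho^k\,\sigma\,C_\chi<I_{\min}. \tag{4.1}$$

Here $\varrho$ is the mixing rate of the sampler, $\sigma^2$ bounds the trace of the Fisher information, and $I_{\min}$ bounds its smallest eigenvalue from below. The constant $C_\chi$ controls $\chi^2$-divergences over the whole parameter set.

For Ising models, $C_\chi$ can be exponential in the number of edges. The spectral gap of single-site dynamics can also be as small as $e^{-c\sqrt p}$ on the square lattice (Thomas, 1989). Thus (4.1) forces $k$ to grow with $p$, whereas our results hold for $k=1$. Those papers do cover more general exponential families than ours.

The support recovery theory of Loh and Wainwright (2017) assumes a loss function and $n\gtrsim s\log p$. Theorem 2 assumes neither. The vertexwise methods of Section 1.2 need no growth condition and have better constants. Our theorems concern CD itself, in which every coordinate of the update depends on the errors made elsewhere in the graph.

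Several tools in the proofs have earlier sources.

- The likelihood ratio in Lemma 5 appears in the identity of Hatano and Sasa (2001), and its logarithm in the divergence of Ruiz and Titsias (2019).
- Random quantization as a route to $\ell_1$ penalties is used by Barron et al. (2008).
- Lemma 8 is a finite speed of propagation estimate, of the kind described by Martinelli (1999).
- The exponential weights in Sections 5.2 and 5.4 follow Combes and Thomas (1973).
- Lemma 10 is a variance bound of the type proved for Ising measures by Dagan et al. (2021). We need it for a wider class of laws, and prove it with the conditional residuals used by Chatterjee (2007).

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

We use three lemmas, all under Assumption 1. The first takes the place of a mixing condition.

**Lemma 5.** Let $W(u)\le4B$, $X\sim P_{\theta^*}$ and $Y\sim K_{\theta^*+u}(X,\cdot)$. Then
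$$\mathbb E\exp\{-\tfrac12\langle u,\phi(Y)-\phi(X)\rangle\}\le\exp(-\mu\|u\|_2^2/2).$$

**Lemma 6.** If $\lambda_0\le1$, then with probability at least $1-p^{-2}$,
$$\langle G(\theta^*+u),u\rangle\ge\mu\|u\|_2^2-\lambda_0\|u\|_1-\lambda_0^2\quad\text{for all }u\text{ with }W(u)\le2B. \tag{5.1}$$

**Lemma 7.** Let $\lambda\le1$, and let $\mathcal C\subset\Theta$ be nonempty, closed and convex. Suppose that
$$\langle G(\theta)+\xi,\ \theta-\Pi_{\mathcal C}\theta\rangle\ge\tfrac\mu4\operatorname{dist}^2(\theta,\mathcal C)-\zeta\quad\text{for all }\theta\in\Theta,\ \xi\in\partial(\theta).$$
Then every fixed point has $\operatorname{dist}^2(\widehat\theta,\mathcal C)\le4\zeta/\mu$, and $\mathbb E_{\rm alg}\operatorname{dist}^2(\widetilde\theta,\mathcal C)\le4\zeta/\mu+\lambda_0^2/\mu^2$.

*Proof of Theorem 1.* Let $\theta\in\Theta$, $\xi\in\partial(\theta)$ and $\Delta=\theta-\theta^*$, so that $W(\Delta)\le2B$. By (2.2),

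$$\xi_e\Delta_e\ge\lambda|\Delta_e|-\omega\Delta_e^2\quad\text{for }e\notin S, \tag{5.2}$$

and $\xi_e\Delta_e\ge-\lambda|\Delta_e|$ for $e\in S$. On the event (5.1),

$$\langle G(\theta)+\xi,\Delta\rangle\ge\tfrac{3\mu}4\|\Delta\|_2^2-2\lambda\sqrt s\,\|\Delta\|_2-\lambda_0^2\ge\tfrac\mu4\|\Delta\|_2^2-3s\lambda^2/\mu .$$

Apply Lemma 7 with $\mathcal C=\{\theta^*\}$. The proofs of Lemmas 5–7 do not use the randomness of the orders. ∎

### 5.2 Proof of Theorem 2

Random orders limit how far a change of parameter can propagate. For $e=\{i,j\}$, let $b_e\in\mathbb R^p$ be the indicator vector of $\{i,j\}$. Thus $w(u)=\sum_e|u_e|b_e$.

**Lemma 8.** Let $M$ be a symmetric matrix with $M_{ij}\ge|\theta_{ij}|$ for all $i,j$. For all $\theta'$, $x$ and $e$,
$$|g_e(\theta,x)-g_e(\theta',x)|\le k\,b_e^\top\exp(kM)\,w(\theta-\theta').$$

Let $A$ be a nonnegative symmetric matrix supported on $S$, with row sums at most $2B$. For $e,f\in S$, set $\Gamma_{ef}=k\,b_e^\top\exp(kA)b_f$. If $b_e^\top A^mb_f>0$, then $D(e,f)\le m+1$. Also $\sum_{f\in S}b_e^\top A^mb_f\le2r(2B)^m$. Hence $\Gamma$ is symmetric, vanishes where $D=\infty$, and satisfies

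$$\sum_{f:\,D(e,f)<\infty}\Gamma_{ef}\exp D(e,f)\le2kr\sum_{m\ge0}\frac{(2Bk)^m\exp(m+1)}{m!}\le L. \tag{5.3}$$

*Proof of Theorem 2.* Assumption 2 implies

$$\lambda\le1,\qquad\lambda_0\le\varepsilon/4,\qquad\lambda_0+L\varepsilon<\lambda/2,\qquad3r\varepsilon\le1/4 .$$

The entries of $g(\theta^*,X^{(m)})$ lie in $[-2,2]$ and have mean zero by invariance. By Hoeffding's inequality, $\|G(\theta^*)\|_\infty\le\lambda_0$ with probability at least $1-p^{-2}$. We work on the intersection of this event with (5.1).

**Step 1: the attracting set.** Put $q_{ef}=\exp\{-\alpha D(e,f)\}$ and

$$\mathcal C=\Big\{\theta^*+v:\ v_{S^c}=0,\ \ \sum_{e\in S}q_{ef}v_e^2\le\varepsilon^2\text{ for all }f\in S\Big\}.$$

This set is closed and convex. Every such $v$ has $\|v\|_\infty\le\varepsilon$, so $\mathcal C\subset\Theta$.

Fix $\theta\in\Theta$ and $\xi\in\partial(\theta)$. Write $\Delta=\theta-\theta^*$ and $\Pi_{\mathcal C}\theta=\theta^*+v$. The origin is strictly feasible for the quadratic constraints. The Karush–Kuhn–Tucker conditions therefore give multipliers $\nu_f\ge0$, zero on inactive constraints, such that

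$$\Delta_e=(1+h_e)v_e,\qquad h_e=\sum_{f\in S}\nu_fq_{ef}\qquad(e\in S).$$

Define $\chi_e=h_e/(1+h_e)$ on $S$ and $\chi_e=1$ off $S$. Then $(\theta-\Pi_{\mathcal C}\theta)_e=\chi_e\Delta_e$ for every $e$. With $\bar\nu=\sum_f\nu_f$, complementary slackness gives

$$\mathcal E:=\sum_e\chi_e\Delta_e^2=\sum_{e\in S}h_ev_e^2+\operatorname{dist}^2(\theta,\mathcal C)=\varepsilon^2\bar\nu+\operatorname{dist}^2(\theta,\mathcal C). \tag{5.4}$$

By the Cauchy–Schwarz inequality,

$$\lambda_0\sum_{e\in S}\chi_e|\Delta_e|=\lambda_0\sum_{f\in S}\nu_f\sum_{e\in S}q_{ef}|v_e|\le\lambda_0\sqrt V\varepsilon\bar\nu=\tfrac\mu4\varepsilon^2\bar\nu\le\tfrac\mu4\mathcal E. \tag{5.5}$$

The weights $\chi$ vary slowly on $S$. Suppose $D=D(e,f)<\infty$. The triangle inequality gives $h_e\le\exp(\alpha D)h_f$, and hence $\chi_e\le\exp(\alpha D)\chi_f$. Since $\exp(\alpha D)-1\le\alpha\exp D$ by convexity,

$$(\chi_e-\chi_f)_+\le\alpha\exp(D)\min(\chi_e,\chi_f). \tag{5.6}$$

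**Step 2: localization.** For $t\in[0,1)$, let $u^t_e=\Delta_e1\{\chi_e>t\}$. Then $W(u^t)\le2B$ and $\int_0^1u^t\,dt=\theta-\Pi_{\mathcal C}\theta$. Applying (5.1) to each $u^t$ and integrating, we get

$$\langle G(\theta),\theta-\Pi_{\mathcal C}\theta\rangle\ge\mu\mathcal E-\lambda_0\sum_e\chi_e|\Delta_e|-\lambda_0^2-F, \tag{5.7}$$

where $F=\int_0^1|\langle G(\theta)-G(\theta^*+u^t),u^t\rangle|\,dt$.

Let $M_{ij}=\max(|\theta_{ij}|,|\theta^*_{ij}|)$, whose row sums are at most $2B$. Split $M=A+U$ into its parts on and off $S$, and define $\Gamma$ from this $A$. The vector $\theta-(\theta^*+u^t)$ has entries $\Delta_f1\{\chi_f\le t\}$ and is supported on $S$. By Lemma 8,

$$F\le k\sum_e\sum_{f\in S}|\Delta_e||\Delta_f|(\chi_e-\chi_f)_+\,b_e^\top\exp(kM)b_f .$$

We divide this sum into three parts. In the last two we use $|\Delta_f|(\chi_e-\chi_f)_+\le|v_f|\le\varepsilon$ and $\sum_{f\in S}b_f\le r\mathbf 1$.

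- The terms with $e\in S$, with $\exp(kA)$ in place of $\exp(kM)$. By (5.6) and (5.3), they contribute at most
$$\frac\alpha2\sum_{e,f\in S:\,D(e,f)<\infty}\Gamma_{ef}\exp\{D(e,f)\}(\chi_e\Delta_e^2+\chi_f\Delta_f^2)\le\alpha L\mathcal E=\tfrac\mu4\mathcal E .$$
- The terms with $e\in S$, with $\exp(kM)-\exp(kA)$ in place of $\exp(kM)$. The identity $M^m-A^m=\sum_{l<m}A^lUM^{m-1-l}$ gives $\mathbf 1^\top(M^m-A^m)\mathbf 1\le2m(2B)^{m-1}\|\theta_{S^c}\|_1$. Since $w(\Delta)\le2B\mathbf 1$, these terms contribute at most $4Bk^2r\varepsilon\,e^{2Bk}\|\theta_{S^c}\|_1$.
- The terms with $e\notin S$. They contribute at most $2kr\varepsilon\,e^{2Bk}\|\theta_{S^c}\|_1$.

Since $2kr(1+2Bk)e^{2Bk}\le L$, we conclude that

$$F\le\tfrac\mu4\mathcal E+L\varepsilon\|\theta_{S^c}\|_1. \tag{5.8}$$

**Step 3: attraction.** For $e\in S$ we have $\omega|\theta_e^*|\ge2\lambda$. Therefore $|\xi_e|\le(\lambda-\omega|\theta_e|)_+\le\omega|\Delta_e|$. Together with (5.2), this gives

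$$\langle\xi,\theta-\Pi_{\mathcal C}\theta\rangle\ge\lambda\|\theta_{S^c}\|_1-\tfrac\mu4\mathcal E .$$

Add this to (5.7), and use (5.4), (5.5) and (5.8). For every $\theta\in\Theta$ and $\xi\in\partial(\theta)$, we obtain

$$\langle G(\theta)+\xi,\ \theta-\Pi_{\mathcal C}\theta\rangle\ge\tfrac\mu4\operatorname{dist}^2(\theta,\mathcal C)+\tfrac\lambda2\|\theta_{S^c}\|_1-\lambda_0^2. \tag{5.9}$$

Lemma 7 with $\zeta=\lambda_0^2$ shows that $\operatorname{dist}^2(\widehat\theta,\mathcal C)$ and $\mathbb E_{\rm alg}\operatorname{dist}^2(\widetilde\theta,\mathcal C)$ are at most $5\lambda_0^2/\mu^2\le\varepsilon^2$. Both sup-norm bounds follow.

Thresholding recovers $S$ whenever $\|\widetilde\theta-\theta^*\|_\infty<\lambda/\omega$. Since $\lambda/\omega\ge16\varepsilon$, failure requires $\operatorname{dist}(\widetilde\theta,\mathcal C)\ge15\varepsilon$. This has probability at most $1/225$, which proves (ii).

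**Step 4: exact support.** At a fixed point, the left side of (5.9) is nonpositive. Hence $\|\widehat\theta_{S^c}\|_1\le2\lambda_0^2/\lambda\le\lambda_0$, and so $W(\widehat\theta-\theta^*)\le3r\varepsilon$. In particular $\widehat\theta$ is interior to $\Theta$, and (2.3) becomes $\xi=-G(\widehat\theta)$. Lemma 8 at $\theta^*$, with $M_{ij}=|\theta^*_{ij}|$, gives

$$\|\xi\|_\infty\le\lambda_0+6kr\varepsilon\,e^{Bk}\le\lambda_0+L\varepsilon<\lambda/2 .$$

If $\widehat\theta_e\ne0$ for some $e\notin S$, then $|\xi_e|\ge\lambda-\omega\lambda_0>\lambda/2$, a contradiction. For $e\in S$, the sign is correct and $|\widehat\theta_e|\ge2\lambda/\omega-2\varepsilon\ge\lambda/\omega$. Thus $G_e(\widehat\theta)=-\xi_e=0$. ∎

### 5.3 Proof of Theorem 3

Consider a matching with $s$ edges of weight $t$. Its Kullback–Leibler divergence from the uniform law is $s(t\tanh t-\log\cosh t)\le st^2/2$. By Fano's inequality, any test among $N$ such models has maximal error probability at least

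$$1-\frac{nst^2/2+\log2}{\log N}.$$

Taking $s=1$, $t=\theta_{\min}$ and $N=d\ge p$ proves (ii).

For (i), consider the matchings given by injections from $\{1,\dots,s\}$ to $\{s+1,\dots,p\}$. There are at least $(p/2)^s$ of them. Each agrees in more than $s/2$ places with at most $2^sp^{s/2}$ injections. Greedy selection gives $N\ge(\sqrt p/4)^s\ge p^{s/4}$ parameters with pairwise squared distances at least $st^2$.

With $t^2=\log p/(8n)$, the testing error is at least $1/4$. Decoding an estimator to the nearest of these parameters shows that its maximal risk is at least $st^2/16$. ∎

### 5.4 Proof of Theorem 4

Restrict all vectors to $S$. Let $\|\cdot\|_{\infty\to\infty}$ be the maximum absolute row sum, and let $C$ depend only on $B,k,r,V$. We may assume that $\lambda_0$ is smaller than any given positive constant of this kind, since otherwise the claim is trivial.

**Lemma 9.** For $\theta,u,v$ supported on $S$ and all $x,e$, we have $|u^\top\nabla^2_\theta g_e(\theta,x)v|\le C\|u\|_\infty\|v\|_\infty$.

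*Proof of Theorem 4.* Let $J=\mathbb E\nabla_\theta g(\theta^*,X)$ with $X\sim P_{\theta^*}$, and define $\Gamma$ from $A_{ij}=|\theta^*_{ij}|$. Lemma 8 gives $|\partial g_e(\theta^*,x)/\partial\theta_f|\le\Gamma_{ef}$.

Lemma 5 and Jensen's inequality give $\langle u,\mathbb Eg(\theta^*+u,X)\rangle\ge\mu\|u\|_2^2$ for small $u$. Since $\mathbb Eg(\theta^*,X)=0$, it follows that $u^\top Ju\ge\mu\|u\|_2^2$ for all $u$.

Fix $f\in S$ and $u$. Put $a_e=\sqrt{q_{ef}}$ and $\bar u_e=a_eu_e$. Whenever $\Gamma_{ee'}>0$, we have $|a_e-a_{e'}|\le\alpha\exp\{D(e,e')\}a_{e'}$. By (5.3),

$$\sqrt V\|\bar u\|_2\|Ju\|_\infty\ge\sum_ea_e^2u_e(Ju)_e=\bar u^\top J\bar u+\sum_{e,e'}\bar u_eJ_{ee'}(a_e-a_{e'})u_{e'}\ge(\mu-\alpha L)\|\bar u\|_2^2 .$$

As $|u_f|\le\|\bar u\|_2$, this proves $\|J^{-1}\|_{\infty\to\infty}\le2\sqrt V/\mu$.

By Hoeffding's inequality, $|(\nabla G(\theta^*)-J)_{ef}|\le\lambda_0\Gamma_{ef}$ for all $e,f$, with probability at least $1-p^{-2}$. Intersect this event with the one used in Section 5.2. Lemma 9 then gives $\|\nabla G(\theta)-J\|_{\infty\to\infty}\le C\lambda_0$ on the segment from $\theta^*$ to $\widehat\theta$. Since $G(\widehat\theta)_S=0$,

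$$\Big\|\widehat\theta-\theta^*-\frac1n\sum_m\psi(X^{(m)})\Big\|_\infty\le C\lambda_0^2,\qquad\psi(x)=-J^{-1}g(\theta^*,x). \tag{5.10}$$

The variable $\psi_e(X)$ has mean zero and is bounded by $C$. Differentiating the identity $\mathbb E_\theta\, g(\theta,X)=0$ at $\theta^*$ gives $\mathbb E[\psi\phi^\top]=I$. Since $|\phi_e|=1$, we get $\sigma_e^2:=\mathbb E\psi_e^2\ge1$.

The bounds above also show that $\widehat J$ is invertible and that $\|\widehat J^{-1}g(\widehat\theta,x)+\psi(x)\|_\infty\le C\lambda_0$ for all $x$. Hoeffding's inequality for $\psi_e^2$ then gives $|\widehat\sigma_e-\sigma_e|\le C\lambda_0$, outside a further event of probability $p^{-2}$.

By (5.10) and $\|G(\theta^*)\|_\infty\le\lambda_0$, the studentized statistic differs from $\sum_m\psi_e(X^{(m)})/(\sigma_e\sqrt n)$ by at most $C\sqrt n\lambda_0^2\le C\log p/\sqrt n$. The Berry–Esseen theorem completes the proof. ∎

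## 6 Conclusion

Penalized CD with a single Gibbs sweep estimates sparse Ising models at the minimax rate, at any fixed temperature. On graphs of subexponential growth, every fixed point under the concave penalty identifies the graph from logarithmically many samples, and yields valid confidence intervals once $n\gg\log^2p$.

Our analysis assumes no external field and a known width bound, and the constants in Theorem 2 grow rapidly with $Bk$. Removing these restrictions, and determining the sample complexity of CD on expanders, remain open.

## A Proof of Auxiliary Results

### A.1 Proof of Auxiliary Results for Estimation

For a function $H$ on $\{-1,1\}^p$, let $\partial_iH$ be half the difference between its values at $x_i=1$ and $x_i=-1$. The following lemma is proved in Section A.3.

**Lemma 10.** Let $Q\propto e^H$ be a law on $\{-1,1\}^p$. Suppose $|\partial_iH|\le a$ and $|\partial_i\partial_jH|\le C_{ij}$ for $i\ne j$, where $(C_{ij})$ is symmetric with zero diagonal and row sums at most $c$. Then, with $\kappa=\cosh^{-2}a$,
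$$\operatorname{Var}_Q\langle u,\phi\rangle\ge\frac{\kappa^5}{2(1+c)^{5/2}}\|u\|_2^2\quad\text{for all }u\in\mathbb R^d .$$

*Proof of Lemma 5.* Let $\theta=\theta^*+u$, so that $W(\theta)\le5B$. Let $R=P_{\theta^*}/P_\theta$, which is proportional to $e^{-\langle u,\phi\rangle}$.

Condition on the orders, and let $\mathsf S_1,\dots,\mathsf S_k$ be the sweep kernels. Each preserves $P_\theta$ and is therefore a contraction of $L^2(P_\theta)$. In that space $\|\sqrt R\|=1$. The expectation in the lemma equals

$$\mathbb E\sqrt{R(Y)/R(X)}=\big\langle\sqrt R,\ \mathsf S_1\cdots\mathsf S_k\sqrt R\big\rangle_{L^2(P_\theta)}\le\|\mathsf S_k\sqrt R\|. \tag{A.1}$$

Relabel the sites so that $\mathsf S_k$ visits $1,\dots,p$ in order. Fix a starting state $x^\circ$, and let $\Lambda(t)=\log(\mathsf S_kR^t)(x^\circ)$ for $t\in[0,1]$. Then $\Lambda''(t)$ is the variance of $\langle u,\phi\rangle$ under the law proportional to $e^H$, where

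$$H(x)=\sum_l\{x_la_l(x)-\log\cosh a_l(x)\}-t\langle u,\phi(x)\rangle,\qquad a_l(x)=\sum_{j<l}\theta_{lj}x_j+\sum_{j>l}\theta_{lj}x^\circ_j .$$

The first two derivatives of $\log\cosh$ are bounded by one. Hence

$$|\partial_iH|\le3W(\theta)+W(u)\le19B,\qquad|\partial_i\partial_jH|\le|\theta_{ij}|+|u_{ij}|+\sum_l|\theta_{li}||\theta_{lj}| .$$

The last bound has row sums at most $34B^2$. Lemma 10 gives

$$\Lambda''(t)\ge\tfrac12e^{-190B}(35B^2)^{-5/2}\|u\|_2^2\ge4\mu\|u\|_2^2 .$$

Since $\Lambda(0)=0$, strong convexity yields $2\Lambda(1/2)\le\Lambda(1)-\mu\|u\|_2^2$. In other words, $(\mathsf S_k\sqrt R)^2\le e^{-\mu\|u\|_2^2}\,\mathsf S_kR$ at every $x^\circ$. Integrating against $P_\theta$ gives $\|\mathsf S_k\sqrt R\|^2\le e^{-\mu\|u\|_2^2}$. Now apply (A.1). ∎

*Proof of Lemma 6.* We use the dependent rounding theorem of Gandhi et al. (2006). Given numbers $y_e\in[0,1]$ on the edges of a bipartite graph, there are random variables $Y_e\in\{0,1\}$ such that:

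- $\mathbb EY_e=y_e$ for every edge;
- at each vertex, the sum of the incident $Y_e$ is the floor or the ceiling of the sum of the incident $y_e$;
- variables on distinct edges with a common vertex have nonpositive covariance.

**Step 1: a bound on a grid.** Let $\delta=\sqrt{\log p/(2kn)}\le1$. For $u'\in\delta\mathbb Z^d$ with $W(u')\le4B$, define

$$\mathcal M_{u'}(x)=\sum_yK_{\theta^*+u'}(x,y)\exp\{-\tfrac12\langle u',\phi(y)-\phi(x)\rangle\}.$$

Lemma 5 gives $\mathbb E\prod_m\mathcal M_{u'}(X^{(m)})\le\exp(-n\mu\|u'\|_2^2/2)$. Also,

$$\sum_{z\in\mathbb Z^d}p^{-2\|z\|_1}=\Big(1+\frac2{p^2-1}\Big)^d\le\exp(1).$$

By Markov's inequality and a union bound, with probability at least $1-p^{-2}$ all such $u'$ satisfy

$$\mu\|u'\|_2^2\le-\frac2n\sum_m\log\mathcal M_{u'}(X^{(m)})+\frac{4\log p}{n\delta}\|u'\|_1+\frac{2+4\log p}n. \tag{A.2}$$

The last term is at most $\lambda_0^2$.

**Step 2: change of kernel.** Fix a sample satisfying (A.2), and any $u$ with $W(u)\le2B$. Jensen's inequality gives

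$$-2\log\mathcal M_{u'}(x)\le\langle u',g(\theta^*+u,x)\rangle+2\,\mathrm{KL}\big(K_{\theta^*+u}(x,\cdot)\,\|\,K_{\theta^*+u'}(x,\cdot)\big). \tag{A.3}$$

The first term on the right is linear in $u'$, so we will average over an unbiased rounding of $u$.

**Step 3: rounding.** View each pair $i<j$ as an edge from a left copy of $i$ to a right copy of $j$. Apply dependent rounding to the fractional parts $y_e$ of $|u_e|/\delta$, and set

$$u'_e=\delta\operatorname{sign}(u_e)\big(\lfloor|u_e|/\delta\rfloor+Y_e\big).$$

Then $\mathbb Eu'=u$, $\mathbb E\|u'\|_1=\|u\|_1$, and $W(u')\le W(u)+2\delta\le4B$.

At one copy of a vertex, the covariances of the $Y_e$ are nonpositive and the variance of their sum is nonnegative. The absolute off-diagonal covariances therefore sum to at most $\sum_e\operatorname{Var}Y_e$. So every signed sum of these $Y_e$ has variance at most $2\sum_ey_e$. Combining the two copies of $i$, we get, for each fixed $x$,

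$$\mathbb E\Big(\sum_j(u'_{ij}-u_{ij})x_j\Big)^2\le4\delta\,w_i(u).$$

Two Gibbs updates with fields $a$ and $a'$ have divergence at most $(a-a')^2/2$. Bound the divergence in (A.3) by that between the laws of the entire paths, including the orders, and apply the chain rule. The path is drawn under $\theta^*+u$, so it is independent of the rounding. Each site is updated $k$ times, and hence

$$\mathbb E\,\mathrm{KL}\le\frac k2\sum_i4\delta\,w_i(u)=4k\delta\|u\|_1 .$$

Now average (A.2) and (A.3) over the rounding. Since $\mathbb E\|u'\|_2^2\ge\|u\|_2^2$,

$$\mu\|u\|_2^2\le\langle u,G(\theta^*+u)\rangle+\Big(8k\delta+\frac{4\log p}{n\delta}\Big)\|u\|_1+\lambda_0^2 .$$

The coefficient of $\|u\|_1$ equals $8\sqrt{2k\log p/n}\le\lambda_0$. ∎

*Proof of Lemma 7.* For a fixed point, take $\theta=\Pi_{\mathcal C}\widehat\theta$ in (2.3).

For the algorithm, let $E_t=\mathbb E_{\rm alg}\operatorname{dist}^2(\theta^{(t)},\mathcal C)$. The update direction has conditional mean $G(\theta^{(t)})+\bar\xi$ for some $\bar\xi\in\partial(\theta^{(t)})$, and squared norm at most $9d$. Compare $\theta^{(t+1)}$ with $\Pi_{\mathcal C}\theta^{(t)}\in\Theta$. Since $\Pi_\Theta$ is nonexpansive,

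$$E_{t+1}\le(1-\mu\eta_t/2)E_t+2\eta_t\zeta+9d\eta_t^2 .$$

Multiplying by $t(t+1)$ gives

$$t(t+1)E_{t+1}\le(t-1)tE_t+8t\zeta/\mu+144d/\mu^2 .$$

Summing over $t$ yields $E_{T+1}\le4\zeta/\mu+144d/(\mu^2T)$. Finally, $144d/T\le144/n\le\lambda_0^2$. ∎

### A.2 Proof of Auxiliary Results for Graph Recovery and Inference

Generate the orders by giving the update of site $i$ in sweep $l$ an independent uniform time in $(l-1,l)$. A *chain* along sites $i_0,\dots,i_m$ is a sequence of updates of these sites with strictly decreasing times.

Fix the sites and the sweep of each update. If some update is repeated, the sequence cannot be a chain. Otherwise the times are independent. Summing over the choices of sweeps, the expected number of chains along $i_0,\dots,i_m$ is at most

$$\operatorname{vol}\{k>t_0>\dots>t_m>0\}=\frac{k^{m+1}}{(m+1)!}. \tag{A.4}$$

*Proof of Lemma 8.* Run the two samplers from $x$ with the same times, and couple each pair of updates optimally. Given the current states $y$ and $y'$, an update at $i$ produces a disagreement with probability at most

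$$\tfrac12\Big|\sum_j\theta_{ij}y_j-\sum_j\theta'_{ij}y'_j\Big|\le\tfrac12w_i(\theta-\theta')+\sum_jM_{ij}1\{y_j\ne y'_j\}.$$

Condition on the times and iterate this bound backwards. The probability $\pi_i$ of a final disagreement at $i$ is at most the expected sum, over all chains with $i_0=i$, of $\frac12M_{i_0i_1}\cdots M_{i_{m-1}i_m}w_{i_m}(\theta-\theta')$. By (A.4),

$$\pi_i\le\tfrac k2\big[\exp(kM)\,w(\theta-\theta')\big]_i .$$

For $e=\{i,j\}$, the two expectations of $\phi_e$ differ by at most $2(\pi_i+\pi_j)$. ∎

*Proof of Lemma 9.* Condition on the times. Consider all updates on chains that start at an endpoint of $e$ and move along edges of $S$. Let $N$ be their number.

These updates determine the final value of $\phi_e$, and they depend only on each other and on $x$. Their joint law is thus a product of $N$ Gibbs probabilities. The logarithm of each factor has derivative at most $2r\|u\|_\infty$ in absolute value along $u$. Its mixed second derivative is at most $r^2\|u\|_\infty\|v\|_\infty$ in absolute value. Therefore

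$$|u^\top\nabla_\theta^2g_e(\theta,x)\,v|\le5r^2\,\mathbb EN^2\,\|u\|_\infty\|v\|_\infty .$$

If the longest such chain has $m$ steps, then $N\le2k(r+1)^m$. By (A.4), this event has probability at most $2r^mk^{m+1}/(m+1)!$. Summing over $m$ gives $\mathbb EN^2\le C$. ∎

### A.3 Proof of the Technical Lemma

*Proof of Lemma 10.* Assume $u\ne0$. All expectations are under $Q$. Given the other spins, $x_i$ has mean $m_i=\tanh\partial_iH$ and variance $\tau_i=1-m_i^2\in[\kappa,1]$. Let $\rho_i=x_i-m_i$. For any function $f$ and any $i\ne j$,

$$\mathbb E[\rho_if]=\mathbb E[\tau_i\partial_if],\qquad\partial_i\rho_i=1,\qquad|\partial_i\rho_j|\le C_{ij}. \tag{A.5}$$

For $z\in\mathbb R^p$, (A.5) gives $\mathbb E(z^\top\rho)^2\le(1+c)\|z\|_2^2$ and $\mathbb E[(z^\top x)(z^\top\rho)]\ge\kappa\|z\|_2^2$. By the Cauchy–Schwarz inequality, $\mathbb E(z^\top x)^2\ge\kappa^2\|z\|_2^2/(1+c)$.

Let $\ell_i=\partial_i\langle u,\phi\rangle=\sum_ju_{ij}x_j$, which does not depend on $x_i$. Put $N^2=\sum_i\mathbb E\ell_i^2$ and $\|u\|_F^2=\sum_{i,j}u_{ij}^2=2\|u\|_2^2$. Applying the last bound to each row of $u$ gives

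$$\|u\|_F\le\sqrt{1+c}\,N/\kappa. \tag{A.6}$$

Consider the test function $\Psi=\sum_i\ell_i\rho_i$, which has mean zero. By (A.5),

$$\operatorname{Cov}(\langle u,\phi\rangle,\Psi)=\sum_i\mathbb E[\tau_i\ell_i^2]\ge\kappa N^2,\qquad\mathbb E\Psi^2=\sum_i\mathbb E[\tau_i\ell_i\,\partial_i\Psi].$$

Let $x^{(i)}$ be $x$ with spin $i$ flipped. For $j\ne i$, the discrete product rule gives $\partial_i(\ell_j\rho_j)=u_{ij}\rho_j(x)+\ell_j(x^{(i)})\,\partial_i\rho_j$. Since $|\ell_j(x^{(i)})|\le|\ell_j(x)|+2|u_{ij}|$,

$$|\partial_i\Psi|\le|\ell_i|+\Big|\sum_ju_{ij}\rho_j\Big|+\sum_jC_{ij}|\ell_j|+2\sum_jC_{ij}|u_{ij}| .$$

The matrix $(C_{ij})$ has operator norm at most $c$. By the triangle inequality and (A.6),

$$\Big\{\sum_i\mathbb E(\partial_i\Psi)^2\Big\}^{1/2}\le N+\sqrt{1+c}\,\|u\|_F+cN+2c\|u\|_F\le\frac{4(1+c)^{3/2}N}\kappa .$$

Hence $\mathbb E\Psi^2\le4(1+c)^{3/2}N^2/\kappa$. The Cauchy–Schwarz inequality and (A.6) now give

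$$\operatorname{Var}\langle u,\phi\rangle\ge\frac{\kappa^2N^4}{\mathbb E\Psi^2}\ge\frac{\kappa^3N^2}{4(1+c)^{3/2}}\ge\frac{\kappa^5\|u\|_2^2}{2(1+c)^{5/2}}.\qquad∎$$

## References

- Barron, A., Huang, C., Li, J. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. *Festschrift for Jorma Rissanen*.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.*
- Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*
- Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.
- Gandhi, R., Khuller, S., Parthasarathy, S. and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *J. ACM*.
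- Glaser, P., Huang, K. H. and Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. *NeurIPS*; arXiv:2510.13438.
- Hatano, T. and Sasa, S. (2001). Steady-state thermodynamics of Langevin systems. *Phys. Rev. Lett.*
- Hinton, G. (2002). Training products of experts by minimizing contrastive divergence. *Neural Comput.*
- Honorio, J. (2012). Convergence rates of biased stochastic optimization for learning sparse Ising models. *ICML*.
- Hyvärinen, A. (2006). Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Comput.*
- Jiang, B., Wu, T.-Y., Jin, Y. and Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*
- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity. *JMLR*.
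- Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence. *Ann. Statist.*
- MacKay, D. (2001). Failures of the one-step learning algorithm. Technical note.
- Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. *Lecture Notes in Math.* 1717.
- Ravikumar, P., Wainwright, M. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*
- Ruiz, F. and Titsias, M. (2019). A contrastive divergence for combining variational inference and MCMC. *ICML*.
- Santhanam, N. and Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*.
- Sutskever, I. and Tieleman, T. (2010). On the convergence properties of contrastive divergence. *AISTATS*.
- Thomas, L. (1989). Bound on the mass gap for finite volume stochastic Ising models at low temperature. *Comm. Math. Phys.*
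- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening. *NeurIPS*.
- Yang, Z., Wang, Z., Liu, H., Eldar, Y. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv:1511.04514.
- Yuille, A. (2004). The convergence of contrastive divergences. *NeurIPS*.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*
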